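# Optimal and Fully Empirical Deviation Inequalities for Random Classes of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform deviations over classes of sets that grow with the sample. Jaeger (2005) bounded the probability of a relative deviation $t$ over such a class by $4G(2n)e^{-nt^2/4}$, where $G(N)$ is the expected number of traces on $N$ points. We prove the bound $\sqrt e\,G(n+m)\exp(-\min\{nt^2/2,\,mt\})$ for every $m\ge 0$, and show that both terms of the exponent are asymptotically optimal. When the probability and the frequency are compared with given thresholds, we find the best constant exactly, for all $n$ and $m$. We then remove the additional points altogether: the number of traces observed on the training sample controls the deviation of each set, up to a term of order $r/n$, where $r$ is the number of sample points needed to generate that set. This term is necessary. As an application, we obtain an empirical sparsity bound for random convex hulls.

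**Keywords:** random classes, relative deviations, ghost sample, empirical VC entropy, generalization bounds

## 1. Introduction

Many learning algorithms search a class of functions that is itself built from the training data. Kernels are centered at training points, and decision stumps split at observed values. The classical relative deviation inequality (Vapnik, 1998; Anthony and Shawe-Taylor, 1993) requires a class fixed in advance. Gat (1999) and Cannon et al. (2002) showed that symmetrization remains possible for classes that grow with the sample. For increasing, permutation invariant classes $\mathcal C(Z^n)$, Jaeger (2005, Theorem 1) proved

$$\Pr\Big\{\sup_{A\in\mathcal C(Z^n)}\frac{\mathbb P(A)-\mathbb P_n(A)}{\sqrt{\mathbb P(A)}}\ge t\Big\}\le 4G(2n)e^{-nt^2/4}. \tag{1.1}$$

Here $G(2n)$ is the expected number of traces of the class generated by the sample together with $n$ unobserved ghost points.

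Several refinements of such inequalities are known. Catoni (2004, 2007), whose exchangeable priors also cover data-dependent classes, and Leboeuf et al. (2021) vary the number $m$ of ghost points. Their arguments retain roughly a fraction $m/(n+m)$ of the Gaussian exponent of a single set, so they approach the full exponent only when $m\gg n$. For fixed classes, Portier (2026) lowered the factor $4$ to $3/2$, with the shatter coefficient in place of $G$ and the same exponent $nt^2/4$.

A second line of work seeks bounds that can be computed from the training sample. For a fixed class, concentration of the VC entropy allows one to use the observed number of traces (Boucheron et al., 2000). This fails for random classes, where one new point may create arbitrarily many sets. The results we know of instead use a further hypothesis or a further complexity term. Examples are smoothness of a luckiness function (Shawe-Taylor et al., 1998; Herbrich and Williamson, 2002), stability (Foster et al., 2019; Hanneke and Kontorovich, 2021), divergence from a prior (Dupuis et al., 2024), and the number of all possible compression sets (Littlestone and Warmuth, 1986).

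We address both questions under a hypothesis weaker than that of (1.1). We first determine how the best possible inequality depends on $m$. The exponent grows linearly in $m$ and reaches its optimal value $nt^2/2$ at $m=nt/2$. We then prove a bound that involves only observed quantities and holds for every random class. The gain is not limited to constants: there are classes for which (1.1) gives a deviation of order $\sqrt{r/n}$, while our bounds give the correct order $r/n$.

Our proofs do not compare the sample with a typical ghost sample. They insert a few points that all fall in the deviating set, and account exactly for the probability of doing so.

## 2. Definition of Random Classes

Let $Z_1,Z_2,\dots$ be i.i.d. with law $\mathbb P$ on $(\mathcal Z,\mathcal S)$. Put $Z^n=(Z_1,\dots,Z_n)$, and let $\mathbb P_n$ be its empirical measure. Write $[N]=\{1,\dots,N\}$. For $z\in\mathcal Z^N$ and $I\subseteq[N]$, let $z_I$ be the subsequence indexed by $I$, in the original order, and let $z_{-I}=z_{[N]\setminus I}$.

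A *random class* assigns to each finite sequence $z$, including the empty one, a possibly empty family $\mathcal C(z)\subseteq\mathcal S$, in such a way that

$$\mathcal C(z_I)\subseteq\mathcal C(z)\quad\text{for all } I. \tag{2.2}$$

The incremental and permutation properties of Jaeger (2005) together imply (2.2). Our upper bounds use only (2.2), and the classes in our lower bounds have both properties.

The *trace* of $A$ on $z$ is $\operatorname{tr}_z A=\{l:z_l\in A\}$. Define

$$\Delta(z)=|\{\operatorname{tr}_zA:A\in\mathcal C(z)\}|,\qquad G(N)=\mathbb E\,\Delta(Z^N).$$

By (2.2), $\Delta(z_I)\le\Delta(z)$, so $G$ is nondecreasing. The *generating size* of $A\in\mathcal C(z)$ is

$$r(A,z)=\min\{|R|:A\in\mathcal C(z_R)\}.$$

**Example 1.** In a fixed class, every set has generating size $0$. In the class of error sets of combinations of $k$ kernels centered at sample points, generating sizes are at most $k$.

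**Example 2.** From a fixed collection of rules, keep those whose premise holds for at least $r$ sample points. Their error sets form a random class with generating sizes at most $r$, and $\Delta(z)$ is at most the number of rules kept.

**Example 3.** Let $\mathbb P$ be uniform on $\mathcal Z=[0,1)$. Fix $1\le r\le n$ and put $\alpha=\frac12\binom nr^{-1}$. Call a set $R$ of $r$ indices *marked* if the fractional part of $\sum_{l\in R}z_l$ is less than $\alpha$. Let $\mathcal C(z)$ consist of the sets $\mathcal Z\setminus\{z_l:l\in R\}$ with $R$ marked.

We use the conventions $0/0=0$ and $\sup\emptyset=0$. As usual, we assume that the counts and suprema below are measurable and that sets witnessing them can be selected measurably. This holds for Borel-parametrized classes on standard Borel spaces, after completing the measures.

## 3. Main Results

Our first result strengthens (1.1).

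**Theorem 1** *For every random class, all integers $n\ge1$, $m\ge0$ and all $t>0$,*

$$\Pr\Big\{\sup_{A\in\mathcal C(Z^n)}\frac{\mathbb P(A)-\mathbb P_n(A)}{\sqrt{\mathbb P(A)}}\ge t\Big\}\le\sqrt e\;G(n+m)\exp\Big(-\min\Big\{\frac{nt^2}2,\;mt\Big\}\Big). \tag{3.3}$$

*In particular, this probability is at most $\sqrt e\,G(n+\lceil nt/2\rceil)\,e^{-nt^2/2}$.*

All proofs are in Section 4. Only $t\le1$ matters, so the last bound improves the factor, the exponent and the argument of $G$ in (1.1) simultaneously. For fixed classes, it is smaller than the corresponding bound of Portier (2026) whenever that bound is below one. The term $mt$ reflects the dependence of the class on the data, and the next theorem shows that it is necessary.

**Theorem 2** *Let $c(n,m,t)$ be the least $c$ such that the left side of (3.3) is at most $c\,G(n+m)$ for all probability spaces and all random classes. If $t\to0$, $nt^2\to\infty$ and $mt\to\infty$, then*

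$$\ln c(n,m,t)=-(1+o(1))\min\{nt^2/2,\;mt\}.$$

Thus about $nt/2$ ghost points are necessary and sufficient for the full exponent.

Example 3, with $\sqrt n\ll r\ll n$, shows the effect on rates. By Lemma 7 below, a deviation $r/n$ occurs with probability at least $1/4$, and Theorem 1 bounds the deviation by $(1+o(1))r/n$ with probability tending to one. The same lemma gives $G(n+m)\ge\frac12e^{rm/(n+m)}$. Hence no bound of the form $G(n+m)\exp(-Cnt^2m/(n+m))$ falls below $1/2$ unless $t\ge\sqrt{r/(Cn)}$, whatever $m$ is chosen.

For given thresholds, the extremal problem can be solved exactly. Fix $0<p<1$ and integers $0\le j<n$. Let $B(N,s)=\Pr\{\mathrm{Bin}(N,p)\le s\}$, and put

$$K_m=\frac{B(n,j)}{B(n+m,j+m)},\qquad Q=\Pr\{\exists A\in\mathcal C(Z^n):\ \mathbb P(A)\ge p,\ n\mathbb P_n(A)\le j\}.$$

**Theorem 3 (Exact constant)** *For every random class and every $m\ge0$,*

$$Q\le K_m\,G(n+m). \tag{3.4}$$

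*One random class with $Q>0$ attains equality for all $m$ at once.*

*Moreover, let $g_0,g_1,\ldots\in[1,\infty]$ be not all infinite, and put $x=\inf_m K_mg_m$. The supremum of $Q$ over all probability spaces and random classes satisfying $G(n+m)\le g_m$ for all $m$ lies between $1-e^{-x/2}$ and $\min\{1,x\}$.*

The last two quantities differ by a factor less than $3$. So even upper bounds on the whole sequence $G(n),G(n+1),\dots$ yield essentially nothing beyond (3.4). If $m\ge(np-j)/(1-p)$, then $j+m$ is at least a median of $\mathrm{Bin}(n+m,p)$, and $K_m$ is at most twice the binomial tail of a single set.

At the other extreme, $K_0=1$, so the number of traces on $n$ points does not by itself control deviations. Our next result shows that the generating size supplies the missing information.

**Theorem 4 (Empirical bound)** *For every random class, $n\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $A\in\mathcal C(Z^n)$ satisfies*

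$$\mathbb P(A)\le\mathbb P_n(A)+(1+\varepsilon)\sqrt{\frac{2\,\mathbb P_n(A)\,U}{n}}+\frac{14\,\big(U+r(A,Z^n)\big)}{\varepsilon n}, \tag{3.5}$$

*where*

$$U=\ln\Delta(Z^n)+\ln\frac{6\ln(en)}{\varepsilon\delta}.$$

The proof rests on Poissonization and on a negative-moment analogue of Shearer's lemma (Chung et al., 1986). Every quantity on the right of (3.5) is observed. No bound on the size of the class on other samples is required.

A union bound over compression sets would put $\ln\binom nr$ under the square root. In (3.5), the generating size enters outside the square root and without a logarithm. In Example 2, only the rules that were actually kept contribute to $U$.

The term $r/n$ is of the right order: in Example 3, with probability at least $1/4$, we have $\Delta(Z^n)=1$ and a deviation of $r/n$. The constant $2$ under the square root cannot be lowered either. This follows from the moderate deviation estimate (4.7), applied to a single set of small probability with $\delta=1/n$.

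We finally turn to random convex hulls. Let $\mathcal Z=\mathcal X\times\{-1,1\}$ and $Z_l=(X_l,Y_l)$. Let $\mathcal H(z)$ be classes of functions $\mathcal X\to[-1,1]$ with $\mathcal H(z_I)\subseteq\mathcal H(z)$. Assume that each $h\in\mathcal H(z)$ lies in some $\mathcal H(z_R)$ with $|R|\le r_0$. For kernels centered at sample points and stumps splitting at observed values, $r_0=1$. Let $H_n$, assumed finite, be the number of distinct vectors $(h(X_1),\dots,h(X_n))$ with $h\in\mathcal H(Z^n)$.

**Theorem 5 (Empirical sparsity bound)** *Let $n\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every finite convex combination $f=\sum_l\lambda_lh_l$ of functions in $\mathcal H(Z^n)$ and every $\gamma\in(0,1]$,*

$$\mathbb P(yf(x)\le0)\le L+(1+\varepsilon)\sqrt{\frac{2LU'}n}+\frac{14(U'+r_0e_f)}{\varepsilon n}+\frac1n,$$

*where $L=\mathbb P_n(yf(x)\le\gamma)+1/n$, $N=\lceil8\gamma^{-2}\ln n\rceil$, and*

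$$e_f=\sum_l\big(1-(1-\lambda_l)^N\big),\qquad U'=e_f\ln(NH_n)+\ln\frac{6N^2(N+1)(n+1)\ln(en)}{\varepsilon\delta}.$$

The dimension $e_f$ and the random approximation argument come from Jaeger (2005, Theorem 3), which builds on Schapire et al. (1998) and Koltchinskii and Panchenko (2005). What is new is that the observed number $H_n$ replaces the largest size of the base class over all samples of length $2n$. For fixed finite classes of binary functions, Larsen and Schalburg (2025) give a margin bound with sharp logarithmic factors, which Theorem 5 does not aim to match.

## 4. Proofs

We start with the identity that replaces symmetrization. Related identities underlie the random sampling method of Clarkson and Shor (1989).

**Lemma 6** *Let $w\ge0$ be a function on $\mathcal Z^N$, and select $A_z\in\mathcal C(z)$ wherever $w(z)>0$. Let $D\subseteq[N+k]$ have $k$ elements, and put $I=[N+k]\setminus D$. Then*

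$$\mathbb E\big[w(Z_I)\mathbf 1\{Z_l\in A_{Z_I}\text{ for all }l\in D\}\big]=\mathbb E\big[w(Z^N)\,\mathbb P(A_{Z^N})^k\big].$$

*Also, $A_{Z_I}\in\mathcal C(Z^{N'})$ for every $N'\ge N+k$.*

**Proof.** Condition on $Z_I$, which has the law of $Z^N$ and is independent of $Z_D$. The last claim is (2.2). □

**Proof of Theorem 1.** Let $\Omega$ be the set of $z\in\mathcal Z^n$ for which some member of $\mathcal C(z)$ has relative deviation at least $t$. It suffices to bound $\Pr\{Z^n\in\Omega\}$, because the right side of (3.3) is continuous in $t$. For $z\in\Omega$, select such a set $A_z$. Put

$$\Omega_i=\{z\in\Omega:|\operatorname{tr}_zA_z|=i\},\qquad\omega_i=\Pr\{Z^n\in\Omega_i\}.$$

For $0\le i\le n$, define

$$\sqrt{p_i}=\tfrac12\big(t+\sqrt{t^2+4i/n}\big),\qquad d_i=np_i-i=nt\sqrt{p_i},\qquad k_i=\min\{m,\lfloor d_i\rfloor\}.$$

Then $k_i$ is nondecreasing in $i$, and $\mathbb P(A_z)\ge p_i$ on $\Omega_i$.

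*Counting traces.* For $D\subseteq[n+k_i]$ with $|D|=k_i$, put $I=[n+k_i]\setminus D$. Let $\mathcal E(i,D)$ be the event that $Z_I\in\Omega_i$ and $Z_l\in A_{Z_I}$ for all $l\in D$. On this event, the trace $W$ of $A_{Z_I}$ on $Z^{n+m}$ is counted by $\Delta(Z^{n+m})$, and

$$|[n+k_i]\setminus W|=n-i,\qquad D\subseteq W\cap[n+k_i].$$

For a given $W$, the left side of the equality is nondecreasing in $i$ and the right side is strictly decreasing. So $W$ determines $i$, and there are then at most $\binom{i+k_i}{k_i}$ choices of $D$. Therefore

$$\sum_{i,D}\binom{i+k_i}{k_i}^{-1}\mathbf 1_{\mathcal E(i,D)}\le\Delta(Z^{n+m}).$$

Lemma 6 gives $\Pr\mathcal E(i,D)\ge\omega_ip_i^{k_i}$. Taking expectations,

$$\sum_i\omega_i\Lambda_i\le G(n+m),\qquad\Lambda_i=p_i^{k_i}\frac{\binom{n+k_i}{k_i}}{\binom{i+k_i}{k_i}}=\prod_{l=1}^{k_i}\frac{p_i(n+l)}{i+l}. \tag{4.6}$$

*Estimating $\Lambda_i$.* Fix $i$ with $\omega_i>0$ and drop the subscript. Then $p\le1$ and $k\le d\le np$. With $y_l=(d-l)/(np)\in[0,1)$,

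$$\ln\Lambda=\sum_{l=1}^k\big[\ln(1+l/n)-\ln(1-y_l)\big].$$

If $k=\lfloor d\rfloor$, then

$$\ln\Lambda\ge\sum_{l=1}^ky_l=\frac{d^2-d+(d-k)-(d-k)^2}{2np}\ge\frac{d^2-d}{2np}\ge\frac{nt^2}2-\frac12.$$

Otherwise $k=m\le d$. We use $\ln(1+u)\ge u-u^2/2$, $-\ln(1-y)\ge y+y^2/2$ and $y_l\ge(m-l)/n$. The quadratic terms sum to at least $-m^2/(2n^2)\ge-m/(2n)$. Hence

$$\ln\Lambda\ge\frac{m^2}{2n}+\frac{2md-m^2}{2np}-\frac m{2np}
=mt+\frac{m(1-\sqrt p)\big(2d-m(1+\sqrt p)\big)}{2np}-\frac m{2np}\ge mt-\frac12,$$

where the equality uses $npt=d\sqrt p$. Substituting these two estimates in (4.6) proves (3.3). □

The following lemma supplies the lower bounds.

**Lemma 7** *In Example 3, with probability at least $1/4$, the class $\mathcal C(Z^n)$ consists of a single set $A$, which satisfies $\mathbb P(A)=1$, $\mathbb P_n(A)=1-r/n$ and $r(A,Z^n)=r$. Moreover,*

$$\frac12\exp\Big(\frac{rm}{n+m}\Big)\le G(n+m)\le\frac12\exp\Big(\frac{rm}{n+1-r}\Big).$$

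**Proof.** The sample points are almost surely distinct, and each $r$-set of indices is marked with probability $\alpha$. Two distinct $r$-sets are marked independently, since one of them contains an index outside the other. So the number $S$ of marked subsets of $[n]$ satisfies

$$\Pr\{S=1\}\ge\mathbb ES-\mathbb E[S(S-1)]\ge\tfrac12-\tfrac14.$$

This proves the first claim. For the second,

$$G(n+m)=\alpha\binom{n+m}r=\frac12\prod_{l=1}^m\frac{n+l}{n+l-r},$$

and each factor lies between $e^{r/(n+m)}$ and $e^{r/(n+1-r)}$. □

**Proof of Theorem 2.** Theorem 1 gives the upper bound on $c$. Lemma 7 with $r=\lceil nt\rceil$ gives

$$c(n,m,t)\ge\frac12\exp\Big(-\frac{m(t+1/n)}{1-t}\Big)=e^{-(1+o(1))mt}.$$

Next take a fixed class consisting of one set of probability $p\in(0,1)$, so that $G\equiv1$. The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) states that, as $t\to0$ and $nt^2\to\infty$,

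$$\ln\Pr\{\mathrm{Bin}(n,p)\le np-nt\sqrt p\}=-(1+o(1))\frac{nt^2}{2(1-p)}. \tag{4.7}$$

Since $p$ can be arbitrarily small, we also have $c(n,m,t)\ge e^{-(1+o(1))nt^2/2}$. □

**Proof of Theorem 3.** Put $h=n-j\ge1$ and

$$b_a=\binom{a+h-1}ap^a(1-p)^h.$$

This is the probability of exactly $a$ successes before the $h$-th failure in Bernoulli trials. Hence $\sum_{a\le j}b_a=B(n,j)$ and $\sum_{a\le j+m}b_a=B(n+m,j+m)$.

*A coupling.* Let $S$ and $T$ have probabilities proportional to $b_a$ on $\{0,\dots,j\}$ and on $\{0,\dots,j+m\}$, respectively. Clearly $S$ is stochastically smaller than $T$.

The ratio $b_{a+1}/b_a=p(a+h)/(a+1)$ is nonincreasing. So $b_{s-m}/b_s$, read as $0$ for $s<m$, is nondecreasing in $s$. It is proportional to the likelihood ratio of $S+m$ to $T$, so $T$ is stochastically smaller than $S+m$.

The quantile coupling therefore has $S\le T\le S+m$. Writing $q(a\mid s)=\Pr\{S=a\mid T=s\}$ and computing $\Pr\{S=a\}$ by conditioning on $T$, we obtain

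$$\sum_{k=0}^mq(a\mid a+k)\frac{b_{a+k}}{b_a}=\frac1{K_m},\qquad0\le a\le j. \tag{4.8}$$

*Counting traces.* For each $z\in\mathcal Z^n$ in the event defining $Q$, select a witness $A_z$. At least $h$ terms of $z$ lie outside $A_z$. Let $\Omega_a$ be the set of such $z$ for which the $h$-th of these terms has index $a+h$, and put $\omega_a=\Pr\{Z^n\in\Omega_a\}$. Then $Q=\sum_{a=0}^j\omega_a$.

Take $0\le a\le j$, $0\le k\le m$ and $D\subseteq[a+k+h-1]$ with $|D|=k$, and put $I=[n+k]\setminus D$. Let $\mathcal E(a,k,D)$ be the event that $Z_I\in\Omega_a$ and $Z_l\in A_{Z_I}$ for all $l\in D$. By Lemma 6, its probability is at least $\omega_ap^k$.

On this event, let $W$ be the trace of $A_{Z_I}$ on $Z^{n+m}$. The $h$-th index outside $W$ is $a+k+h$. So $W$ determines $s=a+k$, and $D$ is a $k$-subset of the first $s$ elements of $W$. Give the event the weight $q(a\mid a+k)/\binom{a+k}k$. The events that produce a given $W$ then have total weight at most $\sum_kq(s-k\mid s)\le1$. Consequently the total weight of the events that occur is at most $\Delta(Z^{n+m})$, and

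$$G(n+m)\ge\sum_{a=0}^j\omega_a\sum_{k=0}^mq(a\mid a+k)\,p^k\,\frac{\binom{a+k+h-1}k}{\binom{a+k}k}.$$

The product of the last two factors equals $b_{a+k}/b_a$. By (4.8), the right side is $Q/K_m$, which proves (3.4).

*Extremal classes.* Let $\mathcal Z=\{0,1\}^M$ have independent Bernoulli$(p)$ coordinates, and let $A_v$ be the set where coordinate $v$ equals $1$. Put $A_v$ in $\mathcal C(z)$ exactly when at least $h$ terms of $z$ lie outside $A_v$. Then

$$Q=1-(1-B(n,j))^M,\qquad G(n+m)\le M\,B(n+m,j+m),$$

with equality in the second relation when $M=1$. So $M=1$ gives equality in (3.4) for all $m$.

For the last claim, let $y=\inf_mg_m/B(n+m,j+m)\ge1$ and take $M=\lfloor y\rfloor\ge y/2$. All the constraints on $G$ hold, and $Q\ge1-e^{-MB(n,j)}\ge1-e^{-x/2}$. The upper bound $\min\{1,x\}$ follows from (3.4). □

Two lemmas prepare the proof of Theorem 4. From now on, $\kappa=1+\varepsilon$ and $\eta=\varepsilon/3$. For a family $\mathcal W$ of sets, write $\mathcal W-F=\{W\setminus F:W\in\mathcal W\}$.

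**Lemma 8** *Let $\mathcal W$ be a nonempty family of subsets of $[N]$. Let $F$ contain the elements of $[N]$ independently, each with probability at most $\eta$. Then*

$$\mathbb E\,|\mathcal W-F|^{-\kappa}\le|\mathcal W|^{-1}.$$

**Proof.** We use induction on $N$, the case $N=0$ being trivial. Split $\mathcal W$ according to whether a set contains $N$, and delete that element. This gives two families on $[N-1]$, of sizes $a\ge b$. If $b=0$, the induction hypothesis applies directly.

Otherwise let $S$ and $T$ be the respective sizes of the two families after deleting $F\cap[N-1]$. By induction, $\mathbb ES^{-\kappa}\le1/a$ and $\mathbb ET^{-\kappa}\le1/b$. Minkowski's inequality for negative exponents (Hardy et al., 1952, Theorem 24) says that $S\mapsto(\mathbb ES^{-\kappa})^{-1/\kappa}$ is superadditive on positive variables. Thus

$$\mathbb E(S+T)^{-\kappa}\le(a^{1/\kappa}+b^{1/\kappa})^{-\kappa}.$$

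The size of $\mathcal W-F$ is $S+T$ if $N\notin F$, and at least $S$ otherwise. Since $(S+T)^{-\kappa}\le S^{-\kappa}$,

$$\mathbb E|\mathcal W-F|^{-\kappa}\le(1-\eta)\,\mathbb E(S+T)^{-\kappa}+\eta\,\mathbb ES^{-\kappa}.$$

With $y=b^{1/\kappa}/(a^{1/\kappa}+b^{1/\kappa})\le1/2$, it follows that

$$(a+b)\,\mathbb E|\mathcal W-F|^{-\kappa}\le(1-\eta)\big(y^\kappa+(1-y)^\kappa\big)+\eta\Big(1+\Big(\frac y{1-y}\Big)^{\kappa}\Big).$$

The right side is convex on $[0,1/2]$ and equals $1$ at $y=0$. At $y=1/2$ it equals

$$(1-\eta)2^{-\varepsilon}+2\eta\le(1-\varepsilon/3)(1-\varepsilon/2)+2\varepsilon/3\le1.\qquad\square$$

Fix $0<\theta\le\eta/2$ and put $\beta=1-\theta/\eta$. For a sequence $z$ of any length, define

$$w(A,z)=(1-\theta)^{|\operatorname{tr}_zA|}\,\beta^{r(A,z)}\,\Delta(z)^{-\kappa},\qquad\Phi(z)=\sup_{A\in\mathcal C(z)}e^{\theta n\mathbb P(A)}w(A,z).$$

**Lemma 9** *If $\nu$ is Poisson with mean $n$ and independent of the data, then $\mathbb E\,\Phi(Z^\nu)\le1$.*

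**Proof.** It suffices to treat an arbitrary measurable selection $A_z\in\mathcal C(z)$ in place of the supremum. Put $w(z)=w(A_z,z)$, and $w(z)=0$ when $\mathcal C(z)$ is empty.

The Poisson weights $\pi_N=e^{-n}n^N/N!$ satisfy $\pi_Nn^k/k!=\pi_{N+k}\binom{N+k}k$. Expanding the exponential and applying Lemma 6 gives the following instance of the Mecke formula (see Last and Penrose, 2017):

$$\mathbb E\big[e^{\theta n\mathbb P(A_{Z^\nu})}w(Z^\nu)\big]=\sum_{N,k\ge0}\pi_{N+k}\binom{N+k}k\theta^k\,\mathbb E\big[\mathbb P(A_{Z^N})^kw(Z^N)\big]=\mathbb E\,\Psi(Z^\nu),$$

where, for $z$ of length $N$,

$$\Psi(z)=\sum_{D\subseteq[N]}\theta^{|D|}\,w(z_{-D})\,\mathbf 1\{D\subseteq\operatorname{tr}_zA_{z_{-D}}\}.$$

We show that $\Psi(z)\le1$ for every $z$.

Fix $z$. For each $D$ that gives a nonzero term, put $W_D=\operatorname{tr}_zA_{z_{-D}}$. Choose $R_D\subseteq[N]\setminus D$ of least size with $A_{z_{-D}}\in\mathcal C(z_{R_D})$. Summing over these $D$,

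$$\Psi(z)=\sum_D\theta^{|D|}(1-\theta)^{|W_D\setminus D|}\beta^{|R_D|}\,\Delta(z_{-D})^{-\kappa}.$$

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. Define the nested sets

$$F=\{l:\xi_l\le\theta\}\ \subseteq\ E=\{l:\xi_l\le\theta/\eta\},$$

and let $\mathcal W_E=\{\operatorname{tr}_zA:A\in\mathcal C(z_{-E})\}$. The event

$$\mathcal E_D=\{F\cap W_D=D,\ E\cap R_D=\emptyset\}$$

has probability

$$\theta^{|D|}(1-\theta)^{|W_D\setminus(D\cup R_D)|}\beta^{|R_D|}\ \ge\ \theta^{|D|}(1-\theta)^{|W_D\setminus D|}\beta^{|R_D|}.$$

On $\mathcal E_D$, property (2.2) has two consequences. Since $R_D$ avoids $E$, we have $W_D\in\mathcal W_E$. Since $D\subseteq F\subseteq E$, we have $\Delta(z_{-D})\ge|\mathcal W_E-F|$.

Moreover, $D=F\cap W_D$ on $\mathcal E_D$, so distinct sets $D$ whose events occur have distinct $W_D$. At most $|\mathcal W_E|$ of the events can therefore occur together, and

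$$\Psi(z)\le\mathbb E\big[\,|\mathcal W_E|\cdot|\mathcal W_E-F|^{-\kappa}\big],$$

where the integrand is zero if $\mathcal W_E$ is empty. Given $E$, the family $\mathcal W_E$ is fixed, and $F$ contains each element of $E$ independently with probability $\eta$. Lemma 8 bounds the conditional expectation by $1$. □

**Proof of Theorem 4.**

*Passing to a sample of size $n$.* On the event $\nu\le n$, let $I$ be a uniformly random $\nu$-subset of $[n]$, independent of the data. By Lemma 9,

$$\mathbb E[\Phi(Z_I)\mathbf 1\{\nu\le n\}]\le1.$$

Condition on $Z^n$. Take $A\in\mathcal C(Z^n)$ and a set $R$ of size $r=r(A,Z^n)$ with $A\in\mathcal C(Z_R)$. If $R\subseteq I$, then $A\in\mathcal C(Z_I)$ and $w(A,Z_I)\ge w(A,Z^n)$.

Put $J=n/(r+\sqrt n)\le\sqrt n$. For integers $0\le s\le J$,

$$\pi_{n-s}=\pi_n\prod_{l=0}^{s-1}\Big(1-\frac ln\Big)\ge\pi_n\Big(1-\frac s{\sqrt n}\Big),\qquad\Pr\{R\subseteq I\mid\nu=n-s\}\ge1-\frac{sr}n.$$

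Both lower bounds are nonnegative, and $\pi_n\ge1/(e\sqrt n)$. Hence

$$\Pr\{\nu\le n,\ R\subseteq I\}\ge\pi_n\sum_{0\le s\le J}\Big(1-\frac sJ\Big)\ge\frac J{2e\sqrt n}\ge\frac16e^{-r/\sqrt n}.$$

Since this holds for each $A$, we conclude that

$$\mathbb E\sup_{A\in\mathcal C(Z^n)}e^{\theta n\mathbb P(A)-r(A,Z^n)/\sqrt n}\,w(A,Z^n)\le6. \tag{4.9}$$

*Choosing $\theta$.* Let $x_g=(\varepsilon/6)(1+\varepsilon)^{-g}$ for integers $g\ge0$. Consider the grid consisting of $x_0$ and all $x_g\ge n^{-1/2}$. It has at most $\ln(en)/\varepsilon$ points. For each grid point $x$, apply Markov's inequality to (4.9) with $\theta=x/(1+x)\le\eta/2$.

Write $i=n\mathbb P_n(A)$, $r=r(A,Z^n)$ and $V=\kappa U$. By a union bound, with probability at least $1-\delta$, all grid points and all $A\in\mathcal C(Z^n)$ satisfy

$$\theta n\mathbb P(A)\le-i\ln(1-\theta)-r\ln\beta+r/\sqrt n+V.$$

We have $-\ln(1-\theta)\le\theta(1+x/2)$, $-\ln\beta\le6\theta/\varepsilon$ and $1/\theta=1+1/x$. On the grid, $(1+1/x)/\sqrt n\le1+6/\varepsilon$. Dividing by $\theta$ gives

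$$n\mathbb P(A)\le i+\frac{ix}2+\frac Vx+V+\frac{13r}\varepsilon.$$

Let $x^*=\sqrt{2V/i}\ge n^{-1/2}$, with $x^*=\infty$ if $i=0$. If $x^*\le x_0$, some grid point equals $ux^*$ with $1\le u\le1+\varepsilon$. At that point,

$$\frac{ix}2+\frac Vx=\frac{u+u^{-1}}2\sqrt{2iV}\le\Big(1+\frac\varepsilon4\Big)\sqrt{2iV}.$$

If $x^*>x_0$, the same expression at $x_0$ is at most $\sqrt{2iV}+6V/\varepsilon$. In both cases,

$$n\mathbb P(A)\le i+\Big(1+\frac\varepsilon4\Big)\sqrt{2iV}+\frac{7V+13r}\varepsilon.$$

Finally, $V\le2U$ and $(1+\varepsilon/4)\sqrt\kappa\le1+\varepsilon$, which gives (3.5). □

**Proof of Theorem 5.** For $1\le k\le N$, consider the random class of sets $\{(x,y):yg(x)\le s\}$, where $s\in\mathbb R$ and

$$g=\frac1N\sum_{l=1}^kc_lh_l,\qquad c_l\in[N],\quad h_l\in\mathcal H(z).$$

It has at most $(n+1)(NH_n)^k$ traces on $Z^n$, and its generating sizes are at most $kr_0$. Apply Theorem 4 to it with failure probability $\delta/(N^2(N+1))$. Over all $N\ge1$ and $k\le N$, these probabilities sum to $\delta$.

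Fix a sample for which all these bounds hold, and take $f$, $\gamma$ and $N$ as in the statement. Draw $N$ indices independently with probabilities $\lambda_l$, and let $g$ be the average of the corresponding functions. The number $k$ of distinct indices has mean $e_f$. Since $e^{-N\gamma^2/8}\le1/n$, Hoeffding's inequality gives

$$\mathbb P(yf\le0)\le\mathbb E_g\mathbb P(yg\le\gamma/2)+\frac1n,\qquad\mathbb E_g\mathbb P_n(yg\le\gamma/2)\le L.$$

Apply (3.5) to the set $\{yg\le\gamma/2\}$. Its value of $U$ is bounded by an affine function of $k$ whose mean is $U'$. Averaging over $g$, with the Cauchy–Schwarz inequality for the square root term, completes the proof. □

## 5. Conclusions

For random classes, $m$ ghost points yield the relative deviation exponent $\min\{nt^2/2,mt\}$, and asymptotically no more. For given thresholds, the best constant is a ratio of two binomial tails. Without ghost points, the observed number of traces still controls the deviations, provided each set is charged a term proportional to its generating size divided by $n$. We have not optimized the coefficient $14/\varepsilon$ in Theorem 4, and we do not know whether the term $\ln\ln(en)$ in $U$ can be removed.
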